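# Near-optimal Gallager bound for the quantum erasure channel and the low-rate law at zero capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Warsi bounded the fidelity of the quantum erasure channel by an explicit Gallager exponent, assuming a maximally entangled input. We show how far this bound extends. After a truncation and a correction, it holds for every code. It then gives the strong converse exponent of entanglement generation at every rate $R$, input dimension $d$ and erasure probability $p$, up to a shift of the rate. The shift is at most one bit, and at most $\log_2(1+1/d)$ bits if $p\le 1/2$. The correction cannot be dropped. For $1/2<p<1$, we prove that the exponent is asymptotic to $R\ln[p/(1-p)]/\ln(1/R)$ as $R\to0$, for both transmission and generation of entanglement. For the same $p$, the sandwiched Rényi coherent information is strictly superadditive at orders just above one. The regularisation in the known formula for the generation exponent is therefore necessary even for the erasure channel.

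---

At rates above capacity, the fidelity of the best code decays exponentially with the number $n$ of channel uses. The rate of this decay is the strong converse exponent. Arimoto bounded it for classical channels using Gallager's function [1], and Sharma and Warsi gave an analogue for quantum information [2].

Their bound depends on the joint input to all $n$ channels, and they evaluated it for the erasure channel. This channel delivers a $d$-dimensional system with probability $q=1-p$ and otherwise outputs a flag. Its capacity is $(q-p)^+\ln d$ [3]. For a maximally entangled input of full Schmidt rank, they obtained

$$F\le e^{-n[sR-G(s)]},\qquad G(s):=\ln\left(q\,d^{s}+p\,d^{-s}\right),\qquad 0<s\le\tfrac12 .\tag{1}$$

Our $s$ is their $-s$, and $G(s)$ is their $-E_0(-s)$.

Wilde and Winter proved exponential decay for almost all codes, and proposed additivity of a Rényi coherent information as a route to all codes [4]. Kondra *et al.* covered all codes by another method [5]. For $p>1/2$ and small $R$, their exponent is of order $R^2/\ln^2(1/R)$.

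Exponential decay is now known for every finite-dimensional channel [6, 7]. Cheng and Tomamichel also expressed the exponent of entanglement generation through a regularised Rényi coherent information [6]. We know of no published evaluation of that expression for the erasure channel. Other recent work on this channel treats second-order rates [8], rates below capacity [9] and messages of fixed size [10].

Our results, listed in Table I, show what survives of Eq. (1) for arbitrary codes. Theorem 1 extends it to all codes and all $s\le1$, and shows that the extension is nearly optimal. Theorem 2 finds the best possible bound at $s=1$. Theorems 3 and 4 treat $p>1/2$, where the true exponent departs qualitatively from Eq. (1).

**Table I.** Exponential decay of the fidelity over the erasure channel.

| Codes | Exponent | Source |
|---|---|---|
| Maximally entangled input | Eq. (1) | [2] |
| Almost all | Positive | [4] |
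| All | Positive; regularised formula | [5–7] |
| All | Explicit up to a rate shift (generation) | Theorem 1 |
| All | Exact for $R\ge\ln d$ (generation) | Theorem 2 |
| All, $p>1/2$ | Sharp as $R\to0$ | Theorem 3 |
| All, $p>1/2$ | Regularisation needed (generation) | Theorem 4 |

Our converse starts from the bound on the overlap of two decoders in Refs. [5, 8]. Those papers combine it with polynomial approximation, whereas we use complex interpolation. Our interpolating family passes through a $2\times2$ matrix from Friedgut's work on intersecting families [11], which is also used in Ref. [8]. The random coding step is the standard decoupling calculation [8, 12]. Using nearly pure inputs to find non-additivity is an idea developed by Siddhu [13].

The low-rate law has a simple heuristic explanation. Place $m\ll n$ excitations among the $n$ inputs. Each has about $n/m$ positions available and acts as a system of roughly that dimension. If Bob receives $k$ more excitations than the environment, he gains about $k\ln(n/m)$ nats. For the best $m$, which is proportional to $k$, this has probability about $(q/p)^k$. Solving $k\ln(n/k)=nR$ gives the law.

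**Information processing task**: Fix $d\ge2$ and $0<p<1$. A *generation code* of size $K$ consists of a state $\rho^{AA'^n}$ with $|A|=K$ and a decoder. The systems $A'^n$ pass through $n$ erasure channels, and the decoder maps the output to a $K$-dimensional system $\hat S$. The fidelity $F$ is the expectation of the maximally entangled projector $\Phi^{A\hat S}$ in the final state, and the rate is $(\ln K)/n$. In a *transmission code*, which is the protocol of Ref. [2], $\rho^{AA'^n}$ is obtained by encoding half of a maximally entangled state.

Let $E_{\rm g}(R)$ and $E_{\rm t}(R)$ be the limits of $-\frac1n\ln F$ for the best generation and transmission codes of rate at least $R$. The limits exist by Fekete's lemma, and $E_{\rm g}\le E_{\rm t}$.

We write $I\subseteq\{1,\dots,n\}$ for the set of received positions and $w_I=q^{|I|}p^{n-|I|}$ for its probability. We index $2\times2$ matrices by $1$ (received) and $0$ (erased), write $\|\cdot\|$ for the operator norm, and put

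$$\theta=\begin{pmatrix}\sqrt q\\ \sqrt p\end{pmatrix},\qquad M^\sharp=\begin{pmatrix}d\,|M_{11}|&|M_{10}|\\ |M_{01}|&|M_{00}|\end{pmatrix}.$$

We shall need three lemmas.

**Lemma 1.** *For every generation code there is a homogeneous polynomial $f$ of degree $n$ on the complex $2\times2$ matrices such that*

$$F\le f(\theta\theta^T),\qquad |f(M)|\le\|M\|^n,\qquad |f(M)|\le \|M^\sharp\|^n/K .$$

*Proof.* See Appendix. ∎

**Lemma 2.** *Let $\eta\in\mathbb R^2$ be a unit vector with distinct positive entries. Let $i$ be the index of the smaller entry, and let $\kappa<1$ be the ratio of the squared entries. There is a matrix function $W(u)$, analytic on $|u|\le1$, with $W(\kappa)=\eta\eta^T$ and $\|W(u)\|\le1$, that has the following property. For $|u|\le\kappa$, taking the moduli of the entries of $W(u)$ and multiplying the $(i,i)$ entry by $d$ gives a matrix of norm at most $1+d|u|$.*

*Proof.* See Appendix. ∎

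**Lemma 3.** *Let $\mathcal H$ be a subspace of the input space of dimension $L\ge K$. Suppose that $\mathcal H=\bigoplus_j\mathcal B_j\otimes\mathcal C_j$ for each $I$, where the $\mathcal B_j$ are mutually orthogonal subspaces of the received systems and the $\mathcal C_j$ are subspaces of the erased systems. Let $b_j,c_j\ge1$ be their dimensions, which depend on $I$. Then some transmission code of size $K$ has*

$$F\ge\sum_I w_I\sum_j\frac{b_jc_j}{L}\cdot\frac1{1+Kc_j/b_j}.$$

*Proof.* See Appendix. ∎

One such subspace is $\mathcal H_m$, spanned by the strings in $\{0,\dots,d-1\}^n$ with exactly $m$ non-zero symbols. Here $j$ counts the non-zero symbols received, and

$$L=\binom nm(d-1)^m,\qquad b_j=\binom{|I|}j(d-1)^j,\qquad c_j=\binom{n-|I|}{m-j}(d-1)^{m-j}.\tag{2}$$

We now extend Eq. (1). Define $G^+=\max\{G,0\}$ and

$$\bar E(R):=\max_{0\le s\le1}\left[sR-G^+(s)\right].$$

**Theorem 1.** *For $0<s\le1$, let $\gamma=d\,(q/p)^{1/s}$ and $\delta(s)=\ln(1+\min\{\gamma,1/\gamma\})$. Every generation code of rate $R$ satisfies*

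$$F\le\exp\left\{-n\left[sR-G^+(s)-s\,\delta(s)\right]\right\}.\tag{3}$$

*Moreover, for every $R>0$,*

$$\bar E(R-\delta)\le E_{\rm g}(R)\le\bar E(R),\tag{4}$$

*where $\delta=\ln[1+p/(qd)]$ if $p\le1/2$ and $\delta=\ln2$ otherwise. If $p\le 1/2$ and $R\le\ln d$, Eq. (4) also holds for $E_{\rm t}$.*

*Proof.* Since $e^{G(s)}-1=(d^s-1)(q-pd^{-s})$, we have $G(s)>0$ exactly when $\gamma>1$. Put $g=e^{G^+(s)}$. We apply Lemma 2 with the following choices.

- If $\gamma\le1$, take $\eta=\theta$ and $\Delta(\xi)=\mathbb 1$. Then $i=1$, $\kappa=q/p$ and $d\kappa^{1/s}=\gamma$.
- If $\gamma>1$, take $\eta=(\sqrt{qd^s/g},\sqrt{pd^{-s}/g})^T$ and $\Delta(\xi)=\mathrm{diag}(d^{-\xi/2},d^{\xi/2})$. Then $i=0$, $\kappa=pd^{-2s}/q$ and $d\kappa^{1/s}=1/\gamma$.

The function $M(\xi)=\Delta(\xi)W(\kappa^{\xi/s})\Delta(\xi)$ is bounded and analytic on the strip $0\le\mathrm{Re}\,\xi\le1$, and $M(s)=\theta\theta^T/g$.

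On $\mathrm{Re}\,\xi=0$, the matrix $\Delta(\xi)$ is unitary, so $\|M(\xi)\|\le1$. On $\mathrm{Re}\,\xi=1$, the matrix $M(\xi)^\sharp$ is, in both cases, the one described at the end of Lemma 2, with $|u|=\kappa^{1/s}\le\kappa$. Hence

$$\begin{aligned}
g^{-n}F&\overset{a}{\le} f(M(s))\\
&\overset{b}{\le}\sup_{\mathrm{Re}\,\xi=0}|f(M(\xi))|^{1-s}\ \sup_{\mathrm{Re}\,\xi=1}|f(M(\xi))|^{s}\\
&\overset{c}{\le}K^{-s}\left(1+d\kappa^{1/s}\right)^{ns},
\end{aligned}$$

where $a$ uses Lemma 1 and homogeneity, $b$ is Hadamard's three-lines theorem, and $c$ uses the two norm bounds of Lemma 1. This is Eq. (3). Since $\delta(s)\le\delta$, the lower bound in Eq. (4) follows.

For the upper bound, use only $n'=\lfloor\tau n\rfloor$ channels, where $0\le\tau\le1$. Apply Lemma 3 to their whole input space with size $K'=\min\{K,d^{n'}\}$. Viewing the result as a generation code of size $K$ multiplies its fidelity by $K'/K$. This gives

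$$F\ge\frac12\sum_{j=0}^{n'}\binom{n'}jq^jp^{n'-j}\min\left\{1,\frac{d^{2j-n'}}K\right\}.$$

Take $K=\lceil e^{nR}\rceil$ and keep the largest term. With $D$ the binary relative entropy,

$$E_{\rm g}(R)\le\min_{0\le t\le1}\max_{0\le s\le1}\left\{\tau D(t\|q)+s\left[R-\tau(2t-1)\ln d\right]\right\}=\max_{0\le s\le1}\left[sR-\tau G(s)\right],$$

by the minimax theorem. Since $G$ is convex, minimising over $\tau$ and using the minimax theorem again gives $\bar E(R)$.

If $p\le1/2$ and $R\le\ln d$, then $G=G^+$. We may take $\tau=1$ and $K'=K$, so the code is a transmission code. ∎

The next theorem shows that the correction in Eq. (3) cannot be dropped for any $p$ or $d$, even for transmission codes.

**Theorem 2.** *Let*

$$\Lambda=\tfrac12\left[qd+p+\sqrt{(qd-p)^2+4pq}\right].$$

*Then $\ln\Lambda>G^+(1)$. Every generation code satisfies $F\le\Lambda^n/K$, and equality is attainable whenever $K\ge d^n$. In particular, $E_{\rm g}(R)=R-\ln\Lambda$ for $R\ge\ln d$. For every $n$, some transmission code has $KF\ge\Lambda^n/[2(n+1)]$.*

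*Proof.* We have $\Lambda=\|(\theta\theta^T)^\sharp\|$, so Lemma 1 gives the upper bound.

Let $|v\rangle=\sum_{i=0}^{d-1}|i\rangle$. The matrix $(\theta\theta^T)^\sharp$ is the Gram matrix of $\sqrt q\,|v\rangle$ and $\sqrt p\,|0\rangle$. So $\Lambda$ is the top eigenvalue of $q|v\rangle\langle v|+p|0\rangle\langle0|$. This operator has expectations $1$ and $qd+p/d$ in the states $|0\rangle$ and $|v\rangle/\sqrt d$. Neither is an eigenvector, so $\ln\Lambda>G^+(1)$.

The top unit eigenvector has the form $(a_0,a_1,\dots,a_1)$ with positive entries, and

$$\Lambda=q\,[a_0+(d-1)a_1]^2+p\,a_0^2 .$$

For $K\ge d^n$, send half of $a_0|00\rangle+a_1\sum_{i\ge1}|ii\rangle$ through each channel and replace erasures by $|0\rangle$. This gives $F=\Lambda^n/K$.

For transmission, apply Lemma 3 to $\mathcal H_m$ with $K=L_m:=\dim\mathcal H_m$, and keep only $j=m$. This gives $KF\ge\frac12\sum_Iw_I\,b_m^2/L_m$. Since $\sum_mL_ma_0^{2(n-m)}a_1^{2m}=1$, the Cauchy–Schwarz inequality gives

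$$\sum_{m=0}^n\frac{b_m^2}{L_m}\ge\Big(\sum_{m=0}^nb_ma_0^{n-m}a_1^m\Big)^2=[a_0+(d-1)a_1]^{2|I|}\,a_0^{2(n-|I|)}.$$

The right side averages to $\Lambda^n$ over $I$. So one of the $n+1$ values of $m$ gives the required code. ∎

## Quantum erasure channel with zero capacity

For $p>1/2$, the function $G^+$ vanishes on an interval $[0,s_0]$ with $0<s_0\le1$, so $\bar E(R)\ge s_0R$. The true exponent is smaller than any fixed multiple of $R$ as $R\to0$. At low rates it is governed by the correction in Eq. (3), which gives the exact leading behaviour.

**Theorem 3.** *Fix $d\ge2$ and $1/2<p<1$. As $R\downarrow0$, both $E_{\rm t}(R)$ and $E_{\rm g}(R)$ equal*

$$\frac{R\,\ln(p/q)}{\ln(1/R)+\ln\ln(1/R)+O(1)} .$$

*Proof.* Let $\ell>1$ solve $\ell e^{-\ell}=R$, so that $\ell=\ln(1/R)+\ln\ln(1/R)+o(1)$. It suffices to show that both exponents equal $e^{-\ell}\ln(p/q)\,[1+O(1/\ell)]$.

Take $s=\ln(p/q)/\ell$ in Theorem 1. For small $R$ we have $s\le1$ and $\gamma=de^{-\ell}\le1$. Therefore

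$$E_{\rm g}(R)\ge s\,(R-de^{-\ell})=e^{-\ell}\ln(p/q)\,(1-d/\ell).$$

For the other direction, apply Lemma 3 to $\mathcal H_m$ with $m=\lfloor\nu n\rfloor$, where $0<\nu<1$ is chosen below. By Eq. (2),

$$\sum_{|I|=j+k}w_I\frac{b_jc_j}L=\binom mjq^jp^{m-j}\cdot\binom{n-m}kq^kp^{n-m-k}.\tag{5}$$

Keep only $j=\lceil pm\rceil$ and $k=\lceil q(n-m)\rceil$. Since $D(p\|q)=(p-q)\ln(p/q)$, the weight in Eq. (5) is

$$\exp\{-n\nu(p-q)\ln(p/q)+o(n)\}.$$

For these terms $|I|\ge qn$. The estimates $(x/y)^y\le\binom xy\le(ex/y)^y$ give

$$\liminf_{n\to\infty}\frac1n\ln\frac{b_j}{c_j}\ge p\nu\ln\frac q{p\nu}-q\nu\ln\frac e{q\nu}=(p-q)\,\nu\left[\ln\frac1\nu-C_1\right],\tag{6}$$

where $C_1>0$ depends only on $p$.

Put $C_2=C_1+\ln[2/(p-q)]$ and define $\nu$ by $(p-q)\nu=e^{-\ell}(1+2C_2/\ell)$. For $\ell>2C_2$ we have $\nu<1$, and the right side of Eq. (6) is at least

$$e^{-\ell}(1+2C_2/\ell)(\ell-C_2)>R.$$

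Thus, for large $n$, the size $K=\lceil e^{nR}\rceil$ satisfies $K\le b_j/c_j\le L$. Lemma 3 then gives a fidelity of at least half the weight in Eq. (5). Hence

$$E_{\rm t}(R)\le e^{-\ell}\ln(p/q)\,(1+2C_2/\ell).$$

Since $E_{\rm g}\le E_{\rm t}$, the theorem follows. ∎

One might hope to find the exact exponent by optimising the input to a single channel. Let

$$\tilde D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\ln\mathrm{Tr}\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\right)^\alpha$$

be the sandwiched Rényi divergence [14, 15]. For $0<s<1$, define the Rényi coherent information per use of $n$ channels by

$$Q_n(s):=\frac1n\sup_\psi\inf_{\sigma}\tilde D_{1/(1-s)}\left(\rho^{AB^n}\,\big\|\,\mathbb 1\otimes\sigma^{B^n}\right),$$

where $\rho^{AB^n}$ is the output for the pure input $\psi^{AA'^n}$ and $\sigma$ ranges over states. Theorem 5 of Ref. [6] states that

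$$E_{\rm g}(R)=\sup_{0<s<1}s\Big[R-\sup_nQ_n(s)\Big].\tag{7}$$

The ordinary coherent information of the erasure channel is additive. Nevertheless, the supremum over $n$ cannot be removed from Eq. (7).

**Theorem 4.** *Fix $d\ge2$ and $1/2<p<1$. As $s\downarrow0$,*

$$Q_1(s)=[1+o(1)]\,(d-1)(p-q)\left(\frac qp\right)^{\frac1s+\frac1{p-q}},\qquad \frac{Q_3(s)}{Q_1(s)}\ge\left(\frac43\right)^{pq/2}-o(1).$$

*Consequently, $E_{\rm g}(R)<\sup_{0<s<1}s[R-Q_1(s)]$ for all sufficiently small $R>0$.*

*Proof.* See Appendix. ∎

In summary, the truncated Sharma–Warsi formula gives the generation exponent of the erasure channel at every rate to within a shift of one bit, and within a shift of order $1/d$ when $p\le1/2$. Some correction is necessary for every $p$ and $d$. For $p>1/2$, our correction gives the sharp low-rate law, and inputs entangled across three channels beat the single-letter expression. Our bounds do not locate the exponent inside the interval in Eq. (4) at intermediate rates, and Theorem 4 makes no claim for $p\le1/2$.

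## Appendix

### Proof of Lemma 1

The channel output is block diagonal in $I$, so a decoder is a family of channels $\mathcal T_I:A'_I\to\hat S$. Let $X_I=(\mathrm{id}\otimes\mathcal T_I^\dagger)(\Phi)$, extended by the identity to $AA'^n$. Then $0\le X_I\le\mathbb 1$ and $F=\mathrm{Tr}\,\rho\sum_Iw_IX_I$.

For completeness, we first prove the overlap bound of Refs. [5, 8],

$$\|X_I^{1/2}X_J^{1/2}\|\le d^{|I\cap J|}/K.\tag{8}$$

Let $X'$ be the average of $X_I$ over conjugation by the $d^{2|I\cap J|}$ Weyl operators on the positions $I\cap J$. One term of the average is $X_I$, so $X_I\le d^{2|I\cap J|}X'$. It therefore suffices to show that $\|X'^{1/2}X_J^{1/2}\|\le1/K$.

The operator $X'$ corresponds to a decoder that acts only on $I\setminus J$ and feeds maximally mixed states into the other inputs of $\mathcal T_I$. Let $V_1$ and $V_2$ be Stinespring isometries of this decoder and of $\mathcal T_J$. They act on disjoint systems. Let $\Phi_1$ and $\Phi_2$ be the maximally entangled projectors between $A$ and their respective decoded outputs.

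With $V=V_1\otimes V_2$, we have $X'=V^\dagger\Phi_1V$ and $X_J=V^\dagger\Phi_2V$. The projector $V_2V_2^\dagger$ commutes with $\Phi_1$, and $V_1V_1^\dagger$ commutes with $\Phi_2$. Hence

$$\|X'^{1/2}X_J^{1/2}\|=\|\Phi_1VV^\dagger\Phi_2\|=\|V_2V_2^\dagger\,\Phi_1\Phi_2\,V_1V_1^\dagger\|\le\|\Phi_1\Phi_2\|=\frac1K,$$

which proves Eq. (8).

Now let $\mu>0$ be the top eigenvalue of $\sum_Iw_IX_I$, with unit eigenvector $|\psi\rangle$. Identify subsets with binary strings and define

$$f(M)=\frac1\mu\sum_{I,J}(M^{\otimes n})_{IJ}\sqrt{w_Iw_J}\,\langle\psi|X_IX_J|\psi\rangle .$$

Then $f(\theta\theta^T)=\mu\ge F$.

The vector $|\chi\rangle=\sum_I\sqrt{w_I/\mu}\,|I\rangle\otimes X_I|\psi\rangle$ has norm at most one, because $X_I^2\le X_I$. Since $f(M)=\langle\chi|M^{\otimes n}\otimes\mathbb 1|\chi\rangle$, we get $|f(M)|\le\|M\|^n$.

Finally, the numbers $y_I=\sqrt{w_I\langle\psi|X_I|\psi\rangle/\mu}$ form a unit vector $y$. By Eq. (8),

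$$K|f(M)|\le\sum_{I,J}|(M^{\otimes n})_{IJ}|\,d^{|I\cap J|}\,y_Iy_J=y^T(M^\sharp)^{\otimes n}y\le\|M^\sharp\|^n.\qquad∎$$

### Proof of Lemma 2

Let $\Pi=\mathbb 1-\eta\eta^T$ and put

$$W(u)=\eta\eta^T+z(u)\,\Pi,\qquad z(u)=\frac{u-\kappa}{1-\kappa u}.$$

Then $W(\kappa)=\eta\eta^T$. On the unit disc $|z(u)|\le1$, so $\|W(u)\|\le1$. Listing the index $i$ first,

$$W(0)=\begin{pmatrix}0&\sqrt\kappa\\ \sqrt\kappa&1-\kappa\end{pmatrix}.$$

We have $W(u)=W(0)+[z(u)+\kappa]\Pi$, and for $|u|\le\kappa$,

$$|z(u)+\kappa|=\frac{|u|(1-\kappa^2)}{|1-\kappa u|}\le|u|.$$

Let $\Pi'$ be the matrix of moduli of the entries of $\Pi$. It is again a rank-one projector. Since $W(0)$ has non-negative entries and its $(i,i)$ entry vanishes, the matrix in the lemma is bounded entrywise by $W(0)+d|u|\Pi'$. Its norm is therefore at most $1+d|u|$. ∎

### Proof of Lemma 3

The case $L=1$ is trivial, so let $L\ge2$. Encode with a Haar-random isometry from $\mathbb C^K$ into $\mathcal H$. Given $I$, Bob measures $j$. This leaves an unnormalised pure state on $A\mathcal B_j\mathcal C_j$. Its marginal $\rho_j$ on $\mathcal B_j$ has the same non-zero spectrum as its marginal on $A\mathcal C_j$.

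Compare the latter marginal with the maximally mixed state on $A\mathcal C_j$. By Uhlmann's theorem, Bob has a decoder for which this outcome contributes at least $(\mathrm{Tr}\sqrt{\rho_j})^2/(Kc_j)$ to the fidelity given $I$.

Let $\omega$ be the maximally mixed state on the random code space. By unitary invariance, $\mathbb E\,\omega=\mathbb 1/L$ and $\mathbb E\,\omega^{\otimes2}=x\mathbb 1+y\,\mathrm{SWAP}$, where

$$xL^2+yL=1,\qquad xL+yL^2=1/K.$$

For $1\le K\le L$ the solution has $x,y\ge0$, so $x\le1/L^2$ and $y\le1/(KL^2)$. With $\pi_j=b_jc_j/L$, it follows that

$$\mathbb E\,\mathrm{Tr}\rho_j=\pi_j,\qquad \mathbb E\,\mathrm{Tr}\rho_j^2=x\,b_jc_j^2+y\,b_j^2c_j\le\pi_j^2\left(\frac1{b_j}+\frac1{Kc_j}\right).$$

The inequalities of Jensen and Hölder now give

$$\frac{\mathbb E\,(\mathrm{Tr}\sqrt{\rho_j})^2}{Kc_j}\ge\frac{(\mathbb E\,\mathrm{Tr}\sqrt{\rho_j})^2}{Kc_j}\ge\frac{(\mathbb E\,\mathrm{Tr}\rho_j)^3}{Kc_j\,\mathbb E\,\mathrm{Tr}\rho_j^2}\ge\frac{\pi_j}{1+Kc_j/b_j}.$$

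Sum over $j$ and average over $I$. Some encoder does at least as well as the mean. ∎

### Proof of Theorem 4

Put $a=1/(1+s)$ and $b=1/(1-s)$, and write $\|Y\|_a=(\mathrm{Tr}\,Y^a)^{1/a}$ for $Y\ge0$. We use two identities from Ref. [14]: the rule for conditioning on a classical variable, here $I$, and the minimax formula for the conditional entropy (also stated as Fact 2 in Ref. [6]). Together they give $e^{nsQ_n(s)}=\sup_\rho Z(\rho)$, where $\rho$ ranges over states of $A'^n$ and

$$Z(\rho)=\sum_Iw_IZ_I,\qquad Z_I=\inf_{\sigma>0}\sup_\tau\mathrm{Tr}\,\rho\,(\sigma^{-s}\otimes\tau^s).$$

Here $\sigma$ is a state of the positions $I$, and $\tau$ is a state of the remaining positions $I^c$. Hölder's inequality and its reverse give

$$\inf_\sigma\mathrm{Tr}\,Y\sigma^{-s}=\|Y\|_a,\qquad \sup_\tau\mathrm{Tr}\,Y\tau^s=\|Y\|_b.$$

In the asymptotic estimates we assume $s\le1/3$. All constants depend only on $p$ and $d$.

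*A scalar estimate.* Let $t_0=\ln(p/q)$ and $\epsilon=(q/p)^{1/s}$, and define

$$h(x)=q(1+s)x^a+p(1-s)x^b-x .$$

For $x=e^{-t/s}$ we have $x^a=xe^{t/(1+s)}$ and $x^b=xe^{-t/(1-s)}$. Hence, uniformly for $0\le t\le2t_0$,

$$\frac{h(x)}x=\varphi(t)+s\left[qe^t(1-t)-pe^{-t}(1+t)\right]+O(s^2),\tag{9}$$

where $\varphi(t)=qe^t+pe^{-t}-1$. The function $\varphi$ is strictly convex, vanishes at $0$ and $t_0$, and has $\varphi'(t_0)=p-q$. Write $t=t_0+sy$, so that $x=\epsilon e^{-y}$. Uniformly for bounded $y$,

$$h(\epsilon e^{-y})=s\epsilon\,e^{-y}\left[(p-q)(y+1)-t_0+o(1)\right].\tag{10}$$

The leading term is largest at $y_0=t_0/(p-q)$, where it equals

$$h_*:=s\epsilon\,(p-q)\,e^{-y_0}.$$

*One channel use.* Here $Z(\rho)=q\|\rho\|_a+p\|\rho\|_b$. As $s\to0$, the Rényi entropies of orders $a$ and $b$ converge uniformly to the von Neumann entropy $H(\rho)$. So $(Z-1)/s\to-(p-q)H(\rho)$ uniformly. Pure states have $Z=1$, and therefore the entropy of a maximiser tends to zero.

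Write the spectrum of a maximiser as $(1,x_1,\dots,x_{d-1})/(1+\sum_ix_i)$, with all $x_i\to0$. With $u=\sum_ix_i^a$ and $v=\sum_ix_i^b$,

$$Z=\frac{q(1+u)^{1+s}+p(1+v)^{1-s}}{1+\sum_ix_i}.\tag{11}$$

We have $(1+u)^{1+s}\le1+(1+s)u+su^2$ and $(1+v)^{1-s}\le1+(1-s)v$. Also $u^2\le d\sum_ix_i^{3/2}$. Since $Z\ge1$, these give

$$Z-1\le\sum_i\left[h(x_i)+sd\,x_i^{3/2}\right].$$

Consider one summand, with $x=e^{-t/s}=\epsilon e^{-y}$. There are three ranges.

- If $t\le t_0$, convexity gives $\varphi(t)\le-c\min\{t,t_0-t\}=-cs\min\{\ln(1/x),-y\}$ for some $c>0$. Since $x\to0$, Eq. (9) shows that the summand is negative once $-y$ exceeds a fixed constant.
- If $t_0\le t\le2t_0$, Eq. (9) bounds the summand by a constant times $s\epsilon\,e^{-y}(1+y)$. This is less than $h_*$ once $y$ exceeds a fixed constant.
- If $t\ge2t_0$, the summand is at most $(2+d)x^{3/4}\le(2+d)\epsilon^{3/2}=o(h_*)$.

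For the remaining, bounded, values of $y$, Eq. (10) applies and $sd\,x^{3/2}=o(h_*)$. So every summand is at most $[1+o(1)]h_*$.

Conversely, taking all $x_i=\epsilon e^{-y_0}$ in Eq. (11) gives $Z-1=(d-1)h(\epsilon e^{-y_0})+O(\epsilon^2)$. Thus

$$sQ_1(s)=[1+o(1)]\,(d-1)\,h_*,\tag{12}$$

which is the first claim.

*Three channel uses.* For each $k=1,\dots,d-1$, take the two-dimensional subspace of $\mathrm{span}\{|k00\rangle,|0k0\rangle,|00k\rangle\}$ orthogonal to the sum of these three vectors. Let $P$ project onto the direct sum of these subspaces, so that $\mathrm{Tr}P=2(d-1)$. Choose

$$\rho=\frac{|000\rangle\langle000|+xP}{1+x\,\mathrm{Tr}P},\qquad x=\epsilon e^{-y},$$

with $y$ fixed. Let $P_I$ be the compression of $P$ to strings whose non-zero symbol lies in $I$, regarded as an operator on those positions. Put $u=\mathrm{Tr}(xP_I)^a$ and $v=\mathrm{Tr}(xP_{I^c})^b$. Both are $O(\epsilon)$.

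To bound $Z_I$ from below, fix

$$\tau=\frac{|\mathbf 0\rangle\langle\mathbf 0|+(xP_{I^c})^b}{1+v},$$

where $|\mathbf 0\rangle$ is the all-zero string. The blocks of $P$ connecting $I$ with $I^c$ do not contribute, because $|\mathbf 0\rangle$ is an eigenvector of $\tau$. Using $1+bs=b$, we find

$$\mathrm{Tr}_{I^c}\,\rho\,(\mathbb 1\otimes\tau^s)=\frac{(1+v)|\mathbf 0\rangle\langle\mathbf 0|+xP_I}{(1+x\,\mathrm{Tr}P)(1+v)^s}.$$

Taking the infimum over $\sigma$ gives

$$Z_I\ge\frac{[(1+v)^a+u]^{1+s}}{(1+x\,\mathrm{Tr}P)(1+v)^s}=1+(1+s)u+(1-s)v-x\,\mathrm{Tr}P+O(\epsilon^2).\tag{13}$$

For each $k$, the non-zero eigenvalues of $P_I$ are $\{2/3\}$, $\{1,1/3\}$ and $\{1,1\}$ for $|I|=1,2,3$ respectively. With $H(P_I)=-\mathrm{Tr}P_I\ln P_I$, it follows that

$$\sum_Iw_I\mathrm{Tr}P_I=q\,\mathrm{Tr}P,\qquad \sum_Iw_IH(P_I)=q\,\mathrm{Tr}P\left[p^2\ln\tfrac32+\tfrac{pq}2\ln3\right].$$

The same formulas hold for $P_{I^c}$ with $p$ and $q$ exchanged. We also have the expansions

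$$\mathrm{Tr}P_I^a=\mathrm{Tr}P_I+sH(P_I)+O(s^2),\qquad qx^a=x\,[p+O(s)],$$

$$\mathrm{Tr}P_{I^c}^b=\mathrm{Tr}P_{I^c}-sH(P_{I^c})+O(s^2),\qquad px^b=x\,[q+O(s)].$$

Averaging Eq. (13) over $I$ and using $p^3-q^3=(p-q)(1-pq)$ gives

$$Z(\rho)-1\ge2(d-1)\left[h(x)+sx\,(p-q)\,\zeta\right]+o(s\epsilon),$$

where

$$\zeta=(1-pq)\ln\tfrac32+\tfrac{pq}2\ln3=\ln\tfrac32+\tfrac{pq}2\ln\tfrac43 .$$

Now choose $y=y_0-\zeta$. By Eq. (10), the square bracket equals $[1+o(1)]e^\zeta h_*$. Therefore

$$3sQ_3(s)\ge[1+o(1)]\,2e^\zeta(d-1)\,h_*.$$

Since $2e^\zeta/3=(4/3)^{pq/2}$, comparison with Eq. (12) proves the second claim.

*The exponent.* Choose $s_1>0$ so that $Q_3>Q_1>0$ on $(0,s_1]$, and let $0<R<Q_3(s_1)$. The function $Q_3$ is non-decreasing, because $\tilde D_\alpha$ is non-decreasing in $\alpha$. So Eq. (7) gives

$$E_{\rm g}(R)\le\max_{0\le s\le s_1}s[R-Q_3(s)],$$

where the expression is taken to be zero at $s=0$. The maximum is attained because $Q_3$ is bounded and is a supremum of continuous functions of $s$.

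If the maximum is attained at some $s>0$, it is strictly less than $s[R-Q_1(s)]$. Otherwise it is zero, whereas $\sup_ss[R-Q_1(s)]>0$ because $Q_1(s)\to0$. In both cases the last claim follows. ∎
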